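# A generalized gradient projection method of strongly sub-feasible directions whose bounded iterates converge on analytic problems without any constraint qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized gradient projection methods of strongly sub-feasible directions use explicit search directions and may start anywhere. Their standard theory assumes that certain constraint gradients are linearly independent at every point of $\mathbb R^n$, and it needs an isolated accumulation point for convergence of the whole sequence. We show that the first assumption is very restrictive. For instance, the only polytopes that satisfy it are products of simplices.

We then give a method that needs neither assumption. It factorizes one matrix per iteration, admits super-memory terms, and keeps every strictly satisfied constraint strictly satisfied. If the data are real analytic, or $C^1$ and subanalytic, then every bounded sequence of iterates has finite length and converges. No constraint qualification is used, so the feasible set may have empty interior and the multiplier estimates may diverge. A feasible limit is an approximate KKT point. An infeasible limit can occur only where the relevant constraint gradients are positively dependent, and never for consistent convex constraints.

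With locally Lipschitz gradients and the Mangasarian–Fromovitz condition on a compact set containing the iterates, the feasible phase reaches KKT residual $\delta$ in $O(\delta^{-2})$ iterations.

**Keywords:** Inequality constrained optimization; Generalized gradient projection; Strongly sub-feasible directions; Constraint qualification; Strong convergence

## 1. Introduction

This paper is concerned with the problem
$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J=\{1,\dots,m\},
$$
where $f,g_j:\mathbb R^n\to\mathbb R$. Write $X$ for the feasible set, and put
$$
\psi(x)=\max\{0;\ g_j(x),\ j\in J\},\qquad I(x)=\{j\in J: g_j(x)=0\ \text{or}\ g_j(x)=\psi(x)\}.
$$

Generalized gradient projection methods descend from Rosen's method [2]. Their attraction is that the search direction is given by a formula. In a method of strongly sub-feasible directions, the starting point is arbitrary and a constraint, once satisfied, stays satisfied. Jian, Zeng and Tang [1] joined these two ideas with super-memory terms. They proved that accumulation points are KKT points under the following hypothesis.

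**(LI)** For every $x\in\mathbb R^n$, the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

They also proved *strong convergence*, meaning convergence of the whole sequence, when the sequence is bounded and has an isolated accumulation point.

Their direction is undefined wherever (LI) fails. We shall see that (LI) fails for every polygon other than a triangle or a parallelogram. The natural weaker condition is the following.

**(PI)** at $x$: no nontrivial nonnegative combination of the vectors $\nabla g_j(x)$, $j\in I(x)$, vanishes.

At a feasible point this is the Mangasarian–Fromovitz condition. It holds everywhere for convex constraints with a Slater point. Linear independence was avoided in [3] at the price of an optimization subproblem per iteration, while classical subproblem-free feasible descent methods such as [4] retain it.

Strong convergence without isolatedness is usually obtained from the Łojasiewicz inequality [5]. It holds without a constraint qualification if one can project exactly onto the nonconvex set $X$ [6]. For methods that use only values and derivatives of the constraints, the closest results we know are those of Bolte and Pauwels [7] and of Bolte, Sabach and Teboulle [8]. Both assume a regularity condition on the constraints, which keeps multipliers or penalty parameters under control.

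Without such a condition, the usual results for penalty and barrier methods describe accumulation points only [9–11]. Recent work on barrier and feasible direction methods [12–14] concerns the number of iterations needed to reach a given residual. We know of no earlier method of this kind whose bounded iterates are proved to converge on all analytic problems.

When no constraint qualification holds, even a minimizer may fail to be a KKT point. The standard substitute is the following [10]. A feasible point $x^*$ is an *approximate KKT (AKKT) point* if there are $x^i\to x^*$ and $\lambda^i\ge0$ with
$$
\nabla f(x^i)+\sum_j\lambda^i_j\nabla g_j(x^i)\to0,\qquad \lambda^i_j\to0\ \text{ whenever } g_j(x^*)<0 .
$$
Every local minimizer is an AKKT point. An AKKT point is a KKT point if the constraints are affine, or satisfy the constant rank condition or the Mangasarian–Fromovitz condition [10].

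Our main results are as follows.

- We give a method with an explicit direction and an arbitrary starting point. Strictly satisfied constraints remain so, and $f$ is nonincreasing once all constraints are strictly satisfied.
- For $C^1$ subanalytic data, in particular for analytic data, its bounded iterates have finite length, with no constraint qualification (Theorem 4.1). A feasible limit is an AKKT point. At an infeasible limit (PI) fails. Equality and complementarity constraints, written as inequalities, are covered.
- For bounded iterates, under (PI) and with locally Lipschitz gradients, the infeasible phase is finite. The feasible phase then has complexity $O(\delta^{-2})$, the order obtained in [13] with a convex subproblem per iteration (Theorems 3.1 and 3.2).
- For nonconstant convex constraints with $X$ nonempty and compact, (LI) forces $m\le2n$, and $m\le n+1$ in general position (Theorem 5.1). Moreover, no formula of bounded depth and polynomial size can give a strictly feasible direction at all points satisfying (PI) (Theorem 5.2).

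Several ingredients are classical. The direction is a preconditioned logarithmic barrier direction [9], a vanishing weight on the objective is used in [15], and balancing the lengths of the objective and barrier gradients appears in [16]. The new points are an estimate for the values at approximate KKT points that needs no bound on the multipliers (Lemma 4.1), and a coupling of the parameters that turns this estimate into finite length.

Section 2 describes the algorithm. Sections 3 and 4 treat global and strong convergence. Section 5 examines (LI).

## 2. Description of algorithm

**Assumption A1.** The functions $f$ and $g_j$, $j\in J$, are of class $C^1$.

Besides $x^k$, the algorithm keeps a level $z_k$ and a counter $i=i_k\in\{0,1,\dots\}$. Put
$$
r_i=2^{-i},\qquad \varepsilon_i=(i+1)r_i,\qquad \mu_k=r_{i_k}^2,\qquad J_k^+=\{j: g_j(x^k)\ge0\}. \tag{2.1}
$$
Iteration $k$ works with a variable $w$, an objective $F$ and constraints $c_j$, defined as follows.

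- If $J_k^+=\emptyset$, then $w=x$, $F=f$ and $c_j=g_j$.
- If $J_k^+\ne\emptyset$, then $w=(x,z)$ and $F(w)=z+\varepsilon_if(x)$. Here $c_j(w)=g_j(x)-z$ for $j\in J_k^+$, and $c_j(w)=g_j(x)$ otherwise.

The slacks $s_j=-c_j(w^k)$ will always be positive. Define
$$
b(w)=-\sum_j\log(-c_j(w)),\qquad \Phi=F+\mu_kb,\qquad a^k=\nabla F(w^k),\qquad p^k=\nabla b(w^k).
$$
If $a^k\neq0$, the generalized projection matrix $P_k$ is given by
$$
\tau_k=\min\Big\{\mu_k,\ \frac{\|a^k\|}{\sum_j1/s_j}\Big\},\qquad H_k=\operatorname{diag}(s_j^2/\tau_k),\qquad N_k=(\nabla c_j(w^k),\ j\in J), \tag{2.2}
$$
$$
B_k=(N_k^TN_k+H_k)^{-1}N_k^T,\qquad P_k=E-N_kB_k=(E+N_kH_k^{-1}N_k^T)^{-1}, \tag{2.3}
$$
where $E$ is the identity matrix. Since $H_k$ is positive definite, these matrices exist whatever the rank of $N_k$, and $0\prec P_k\preceq E$.

Write $\|y\|_k=(y^TP_ky)^{1/2}$, and set
$$
\rho_k=\min\Big\{\mu_k,\ \frac{\|a^k\|_k}{\|p^k\|_k}\Big\},\qquad q^k=a^k+\rho_kp^k,\qquad D_k=\|q^k\|_k^2, \tag{2.4}
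$$
with $\rho_k=\mu_k$ if $p^k=0$. The multiplier estimate is
$$
u^k=(\rho_k/s_j)_{j\in J}-B_kq^k .
$$
When only one iteration is involved we omit the index $k$, except in $\|\cdot\|_k$. By (2.3), for every vector $y$,
$$
\|y\|_k^2=\|Py\|^2+\tau\sum_j\big(\nabla c_j^TPy/s_j\big)^2. \tag{2.5}
$$

**Lemma 2.1.** Let $\Gamma=\max\{1;\ \|\nabla c_j(w^k)\|,\ j\in J\}$. Then
$$
\|a+Nu\|\le\sqrt D,\qquad |u_js_j-\rho|\le\sqrt{\tau D}, \tag{2.6}
$$
$$
\sqrt D\le2\|a\|_k\le2\|a\|,\qquad \tau\le\Gamma\sqrt{m+1}\,\rho. \tag{2.7}
$$

**Proof.** We have $a+Nu=q-NBq=Pq$. The identity $HB=N^TP$ gives $u_js_j-\rho=-\tau\nabla c_j^TPq/s_j$. So (2.6) follows from (2.5). The first part of (2.7) follows from $\rho\|p\|_k\le\|a\|_k$.

Let $S=\sum_j1/s_j$. Then $\|p\|_k\le\Gamma S$ and $\|P^{-1}\|\le1+\tau\Gamma^2S^2$. By (2.5),
$$
\|p\|_k^2=\sum_j\nabla c_j^TPp/s_j\le\sqrt{m/\tau}\,\|p\|_k ,
$$
so $\tau\|p\|_k^2\le m$. Therefore
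$$
\|a\|^2\|p\|_k^2\le\|a\|_k^2(1+\tau\Gamma^2S^2)\|p\|_k^2\le(m+1)\Gamma^2S^2\|a\|_k^2 .
$$
Since $\tau\le\|a\|/S$ and $\tau\le\mu$, the second part of (2.7) follows. □

The counter is increased when
$$
D_k\le\min\{\mu_k,\ \rho_k^2/\tau_k\}. \tag{2.8}
$$
By (2.6), this test implies
$$
\|a^k+N_ku^k\|\le\sqrt{\mu_k},\qquad 0\le u_j^ks_j\le2\mu_k\quad(j\in J). \tag{2.9}
$$
If the test fails, we choose any vector $h^k$ with $\|h^k\|\le D_k/(4\|a^k\|_k)$ and use the direction
$$
d^k=P_k(-q^k+h^k)=P_k(-a^k+h^k)+B_k^Tv^k,\qquad v_j^k=-\rho_ks_j/\tau_k . \tag{2.10}
$$
This has the same form as the direction in [1]. One may take $h^k=0$. One may also take a super-memory combination of the last $t$ gradients and directions, with each of its $2t$ terms of norm at most $D_k/(8t\|a^k\|_k)$.

**Lemma 2.2.** If (2.8) fails, then
$$
\|d\|^2+\tau\sum_j(\nabla c_j^Td/s_j)^2\le\tfrac94D, \tag{2.11}
$$
$$
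a^Td\le-\frac D4,\qquad \nabla\Phi(w^k)^Td\le-\frac{\mu D}{4\rho}\le-\frac{\sqrt\mu}{6}\|d\| . \tag{2.12}
$$

**Proof.** By (2.7), $\|h\|_k\le\|h\|\le\sqrt D/2$. Thus (2.11) follows from (2.5). Also, $|a^TPh|$ and $\rho|p^TPh|$ are at most $D/4$.

The numbers $a^TPq$ and $\rho p^TPq$ have sum $D$ and difference $\|a\|_k^2-\rho^2\|p\|_k^2\ge0$. Hence $a^TPq\ge D/2$ and $a^Td\le-D/4$.

If $\rho=\mu$, then $\nabla\Phi=q$ and $q^Td\le-D/2$. If $\rho<\mu$, the difference above is zero. Then $\rho p^Td\le-D/4$, and so $(a+\mu p)^Td\le-\mu D/(4\rho)$.

Finally, since $\rho,\tau\le\mu$, failure of (2.8) gives $\sqrt D>\rho/\sqrt\mu$. Together with $\|d\|\le\frac32\sqrt D$, this proves the last inequality. □

**Algorithm**

*Parameter:* $\sigma\in(0,1)$. *Data:* $x^0\in\mathbb R^n$.

**Step 0. (Initialization)** Set $k=0$, $i_0=0$ and $z_0=\psi(x^0)+1$.

**Step 1.** Compute $a^k$. If $a^k=0$, stop: $x^k$ is a strictly feasible KKT point. Otherwise compute (2.2)–(2.4).

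**Step 2. (Test)** If (2.8) holds, set $w^{k+1}=w^k$, $i_{k+1}=i_k+1$ and $k:=k+1$, and return to Step 1.

**Step 3. (Direction)** Choose $h^k$ and compute $d^k$ by (2.10).

**Step 4. (Line search)** Let $\lambda_k$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$
\begin{aligned}
&c_j(w^k+\lambda d^k)<0,\qquad j\in J,\\
&F(w^k+\lambda d^k)\le F(w^k)+\sigma\lambda\nabla F(w^k)^Td^k,\\
&\Phi(w^k+\lambda d^k)\le\Phi(w^k)+\sigma\lambda\nabla\Phi(w^k)^Td^k .
\end{aligned}
$$

**Step 5. (Updates)** Set $w^{k+1}=w^k+\lambda_kd^k$. Set $i_{k+1}=i_k$ if $J^+_{k+1}=J_k^+$, and $i_{k+1}=0$ otherwise. Discard $z$ if $J_{k+1}^+=\emptyset$. Set $k:=k+1$ and return to Step 1.

The line search terminates by Lemma 2.2. Each step satisfies
$$
\Phi(w^k)-\Phi(w^k+\lambda_kd^k)\ge\frac\sigma6\sqrt{\mu_k}\,\|\lambda_kd^k\| . \tag{2.13}
$$

**Remark 1.** Step 4 gives $J_{k+1}^+\subseteq J_k^+$, and the new slacks are positive. Thus $g_j(x^k)<0$ implies $g_j(x^l)<0$ for all $l\ge k$. There are three differences from [1]: all $m$ constraint gradients are used, $\psi(x^k)$ need not be monotone, and a constraint with $g_j(x^k)=0$ is treated as violated. Theorem 5.2 gives the reason for the last choice.

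## 3. Global convergence analysis

From now on the algorithm is supposed not to stop.

**Assumption A2.** The sequence $\{x^k\}$ is bounded.

There is a first index $k_0$ from which $J_k^+$ equals a fixed set $J^*$, and $i_{k_0}=0$. One of two cases occurs.

*Case I:* $J^*=\emptyset$, so $x^k$ is strictly feasible for $k\ge k_0$.

*Case II:* $J^*\ne\emptyset$, so $z_k>\psi(x^k)$ for all $k$.

*Stage $i$* consists of the iterations $k\ge k_0$ with $i_k=i$. Within a stage the functions $F$ and $\Phi$ are fixed.

**Remark 2.** The sequence $\varepsilon_i$ is nonincreasing. So in Case II, if $f(x^k)\ge\underline f$ for all $k$, then $z_k+\varepsilon_{i_k}(f(x^k)-\underline f)$ is nonincreasing for $k\ge k_0$. Consequently A2 implies that $\{w^k\}$ is bounded. It also follows that A2 holds whenever $f$ is bounded below and $\psi$ has bounded level sets.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of the iteration.

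**Lemma 3.1.** Under A1 and A2, every stage is finite.

**Proof.** Suppose that some stage is infinite. On it $\Phi$ is nonincreasing, while $F$ and the slacks are bounded. Hence the slacks are bounded away from zero, and the iterates lie in a compact subset of $\{w: c_j(w)<0,\ j\in J\}$.

Since (2.8) always fails, (2.7) and (2.2) give
$$
D\gtrsim\tau\gtrsim\min\{1,\|a\|\}\gtrsim\min\{1,\sqrt D\}.
$$
So $D\gtrsim1$. The directions are bounded, and both directional derivatives in (2.12) are at most $-D/4$. Uniform continuity of $\nabla F$ and $\nabla\Phi$ near the compact set now gives $\lambda_k\gtrsim1$. Then $\Phi(w^k)\to-\infty$, a contradiction. □

Let $\bar w^i$ be the last point of stage $i$, with components $\bar x^i$ and, in Case II, $\bar z_i$. Let $\bar u^i$ be its multiplier estimate, and $F_i$ the objective of that stage. By (2.9),
$$
\Big\|\nabla F_i(\bar w^i)+\sum_j\bar u_j^i\nabla c_j(\bar w^i)\Big\|\le r_i,\qquad 0\le-\bar u_j^ic_j(\bar w^i)\le2r_i^2 . \tag{3.1}
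$$

**Theorem 3.1.** Suppose that A1 and A2 hold, and let $x^*$ be an accumulation point of $\{\bar x^i\}$.

1. The point $x^*$ is an AKKT point of the problem
$$
\min f(x)\quad\text{s.t.}\quad g_j(x)\le\psi(x^*)\ \ (j\in J^*),\qquad g_j(x)\le0\ \ (j\notin J^*).
$$
If $x^*\in X$, this problem is (P).
2. In Case II, (PI) fails at $x^*$. Hence, if (PI) holds at $x^*$, then Case I occurs and $x^*$ is a KKT point of (P).
3. If the $g_j$ are convex and $X\ne\emptyset$, then $x^*\in X$. If $f$ is convex as well, then $x^*$ solves (P).

**Proof.** Limits are taken along a subsequence on which $\bar x^i\to x^*$.

(1) In Case I, take $\lambda^i=\bar u^i$ in (3.1).

In Case II, the $z$-component of (3.1) gives $\sum_{j\in J^*}\bar u_j^i\to1$. So the smallest slack with $j\in J^*$ tends to zero, and therefore $\bar z_i\to\psi(x^*)$. Put $\lambda^i=\bar u^i/\varepsilon_i$. Then
$$
\Big\|\nabla f(\bar x^i)+\sum_j\lambda_j^i\nabla g_j(\bar x^i)\Big\|\le\frac1{i+1},\qquad |\lambda_j^ic_j(\bar w^i)|\le2r_i ,
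$$
which proves the claim.

(2) In Case II, (3.1) gives $\sum_j\bar u_j^i\nabla g_j(\bar x^i)\to0$. Any accumulation point of $\bar u^i/\sum_j\bar u_j^i$ is therefore a nontrivial nonnegative dependency among the $\nabla g_j(x^*)$. It is supported on indices whose slacks tend to zero, and these belong to $I(x^*)$.

In Case I, the same normalization shows that $\bar u^i$ is bounded if (PI) holds at $x^*$. Any accumulation point of $\bar u^i$ is then a KKT multiplier.

(3) Let $\hat x\in X$. In Case II, convexity gives
$$
0\ge\sum_j\bar u_j^ig_j(\hat x)\ge\sum_j\bar u_j^ig_j(\bar x^i)+o(1)=\bar z_i\sum_{j\in J^*}\bar u_j^i+o(1)\to\psi(x^*).
$$
So $x^*\in X$ in both cases. If $f$ is convex, then
$$
f(\hat x)\ge f(\bar x^i)+\sum_j\lambda_j^ig_j(\bar x^i)+o(1).
$$
The terms with $j\in J^*$ are nonnegative and the others tend to zero. Hence $f(\hat x)\ge f(x^*)$. □

The next assumption is used only for rates.

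**Assumption A3.** The gradients of $f$ and of the $g_j$ are locally Lipschitz. Case I occurs, and the points $x^k$, $k\ge k_0$, lie in a compact set $\Omega\subseteq X$ on which (PI) holds.

**Lemma 3.2.** Under A3 there is $c>0$ such that each line search with $k\ge k_0$ decreases $\Phi$ by at least $c\mu_k$.

**Proof.** For $\lambda\in(0,1]$ put
$$
\zeta=\lambda^2D/\tau,\qquad t_j=\frac{g_j(x+\lambda d)-g_j(x)}{s_j},\qquad t_j^0=\frac{\lambda\nabla g_j^Td}{s_j}.
$$
The trial points lie in a fixed bounded set, and $\sum_j1/s_j\lesssim1/\tau$ by (2.2). So (2.11) gives
$$
\sum_j(t_j^0)^2\lesssim\zeta,\qquad \sum_j|t_j-t_j^0|\lesssim\zeta .
$$
If $\zeta$ is below a suitable constant, then $|t_j|\le\frac12$ and the trial point is strictly feasible. Using $-\log(1-t_j)\le t_j+t_j^2$ and $\tau\le\mu$, we obtain
$$
f(x+\lambda d)\le f(x)+\lambda a^Td+C\lambda^2D,\qquad \Phi(x+\lambda d)\le\Phi(x)+\lambda\nabla\Phi^Td+C\mu\zeta .
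$$
In view of (2.12) and $\tau\lesssim\rho$, it follows that $\lambda_k\gtrsim\min\{\tau/\rho,\sqrt{\tau/D}\}$. The decrease of $\Phi$ is thus at least a constant times
$$
\mu\min\{\theta,\sqrt\theta\},\qquad\text{where }\theta=\tau D/\rho^2 .
$$

It remains to prove $\theta\gtrsim1$, and we may assume $\theta\le\frac14$. Failure of (2.8) then means $D>\mu$. If $\tau=\mu$ we would have $\theta>1$, so $\tau=\|a\|/\sum_j(1/s_j)$. By (2.6), $\rho/2\le u_js_j\le3\rho/2$.

By (PI), the continuous function
$$
(x,y)\mapsto\Big\|\sum_jy_j\nabla g_j(x)\Big\|-\sum_jy_jg_j(x)
$$
is positive on the product of $\Omega$ and the unit simplex. Hence
$$
\rho\sum_j\frac1{s_j}\le2\sum_ju_j\lesssim\|Nu\|+\sum_ju_js_j\lesssim\|a\|+\sqrt D+\rho\lesssim\|a\| .
$$
The last step uses $\rho\le\sqrt\mu<\sqrt D\le2\|a\|$. Thus $\rho\lesssim\tau$, and $\theta=(\tau/\rho)(D/\rho)\gtrsim1$. □

**Theorem 3.2.** Under A3 there is a constant $C$ such that, for every $\delta\in(0,1]$, some iteration $k\in[k_0,k_0+C\delta^{-2}]$ satisfies
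$$
u^k\ge0,\qquad\Big\|\nabla f(x^k)+\sum_ju_j^k\nabla g_j(x^k)\Big\|\le\delta,\qquad|u_j^kg_j(x^k)|\le2\delta^2\quad(j\in J).
$$

**Proof.** Let $\underline b$ be a lower bound for $b$ on the strictly feasible points of $\Omega$. The quantity $f(x^k)+\mu_k(b(x^k)-\underline b)$ is nonincreasing and bounded below.

Let $i$ be the first index with $r_i\le\delta$. By Lemma 3.2, every line search in stages $0,\dots,i$ decreases this quantity by at least $c\delta^2/4$. These stages contain only $i+1$ other iterations. At the end of stage $i$, apply (3.1). □

## 4. Strong convergence

**Assumption A4.** The functions $f$ and $g_j$, $j\in J$, are subanalytic.

Real analytic functions and semialgebraic functions satisfy A4. The restriction of a continuous subanalytic function to a bounded box is globally subanalytic, or *definable* for short. We use the following standard facts [18].

- Definable sets include the semialgebraic sets and are stable under Boolean operations and projections. Derivatives of definable functions are definable.
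- A definable family of nonempty sets has a definable selection.
- Let $W\subseteq(0,1)\times\mathbb R$ be bounded and definable. Over some interval $(0,r_*)$, it is a finite union of graphs of continuous definable functions and of open bands between two such functions.
- A definable function $\varphi$ on $(0,r_*)$ has a convergent Puiseux expansion at $0$. In particular $\varphi'(r)=O(|\varphi(r)|/r)$ as $r\downarrow0$. If $\varphi$ is bounded, then $\varphi'(r)=O(r^{\nu-1})$ for some $\nu>0$.

The next lemma replaces both the constraint qualification and the isolatedness assumption. Its proof is a curve argument in the manner of Kurdyka [17]. Products $u_jc_j$ are used in a similar role in the complementary AKKT condition of [11].

**Lemma 4.1.** Let $G,c_1,\dots,c_l$ be $C^1$ subanalytic functions and let $Q$ be a bounded open box. There are a finite set $V\subset\mathbb R$ and constants $K,r_*>0$ and $\nu\in(0,1)$ with the following property. If $w\in Q$, $u\in\mathbb R^l$ and $0<r<r_*$ satisfy
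$$
\Big\|\nabla G(w)+\sum_ju_j\nabla c_j(w)\Big\|\le r,\qquad\max_j|u_jc_j(w)|\le r^2, \tag{4.1}
$$
then $\operatorname{dist}(G(w),V)\le Kr^{1+\nu}$.

**Proof.** Let $W$ be the set of pairs $(r,G(w))$ such that $0<r<1$, $w\in Q$, and (4.1) holds for some $u$. It is bounded and definable.

Let $\varphi$ be a definable function whose graph lies in $W$ for small $r$. Select definable $w(r)$ and $u(r)$ satisfying (4.1), with $G(w(r))=\varphi(r)$. For small $r$,
$$
\varphi'=\Big(\nabla G+\sum_ju_j\nabla c_j\Big)^Tw'-\sum_ju_j\,(c_j\circ w)' .
$$
Here $w'=O(r^{\nu-1})$ for some $\nu\in(0,1)$, and $(c_j\circ w)'=O(|c_j\circ w|/r)$. So (4.1) gives
$$
\varphi'(r)=O(r^\nu), \tag{4.2}
$$
however large $u(r)$ may be.

Now decompose $W$ near $r=0$ into graphs and bands. Consider a band between $\varphi_1<\varphi_2$. Applying (4.2) to $(2\varphi_1+\varphi_2)/3$ and $(\varphi_1+2\varphi_2)/3$ shows that $\varphi_1$ and $\varphi_2$ satisfy such an estimate too.

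Moreover, $\varphi_1(0+)=\varphi_2(0+)$. Otherwise, for $v$ strictly between these limits, the function $\varphi(r)=v+r$ would contradict (4.2).

Let $V$ consist of the limits at $0$ of all the functions in the decomposition. Integrating (4.2) and taking the smallest of the finitely many exponents proves the lemma. □

**Theorem 4.1.** Suppose that A1, A2 and A4 hold. Then
$$
\sum_k\|x^{k+1}-x^k\|<\infty .
$$
Thus $\{x^k\}$ converges to a point $x^*$, and all conclusions of Theorem 3.1 hold at $x^*$.

**Proof.** Let $\ell_i$ be the sum of $\|w^{k+1}-w^k\|$ over stage $i$. The slacks are bounded above, so $b$ has a lower bound $\underline b$ on the iterates. Put
$$
f_i=f(\bar x^i),\qquad b_i=b(\bar w^i)-\underline b\ge0 .
$$
Stage $i\ge1$ leads from $\bar w^{i-1}$ to $\bar w^i$. Summing (2.13) over it gives
$$
\frac\sigma6r_i\ell_i\le F_i(\bar w^{i-1})-F_i(\bar w^i)+r_i^2(b_{i-1}-b_i). \tag{4.3}
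$$

*Case I.* The values $f_i$ decrease to a limit $f^*$. By (3.1), Lemma 4.1 applies with $G=f$ and $r=2r_i$. Since $V$ is finite, $f^*\in V$ and
$$
0\le f_i-f^*=O(r_i^{1+\nu}). \tag{4.4}
$$
Dividing (4.3) by $r_i$ gives
$$
\frac\sigma6\ell_i+r_ib_i\le\frac12r_{i-1}b_{i-1}+O(r_i^\nu).
$$
Since $\nu<1$, this recursion yields $r_ib_i=O(r_i^\nu)$, and then
$$
\ell_i=O(r_i^\nu). \tag{4.5}
$$
Hence $\sum_i\ell_i<\infty$.

*Case II.* Now (4.3) reads
$$
\frac\sigma6r_i\ell_i\le(\bar z_{i-1}-\bar z_i)+\varepsilon_i(f_{i-1}-f_i)+r_i^2(b_{i-1}-b_i). \tag{4.6}
$$
We use an elementary fact. Suppose that $\alpha_i$ is bounded below, $\beta_i\ge0$, and
$$
\alpha_i+\beta_i\le\alpha_{i-1}+\tfrac12\beta_{i-1}+e_i,\qquad\sum_i|e_i|<\infty. \tag{4.7}
$$
Then $\alpha_i+\beta_i$ converges and $\sum_i\beta_i<\infty$. Hence $\alpha_i$ converges.

*(a) The levels.* By (4.6), inequality (4.7) holds with $\alpha_i=\bar z_i$, $\beta_i=r_i^2b_i$ and $e_i=O(\varepsilon_i)$. So $\bar z_i$ converges to some $z^*$.

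Since $\nabla f(\bar x^i)$ is bounded, (3.1) implies (4.1) for $G(x,z)=z$, with $r$ a constant multiple of $\varepsilon_i$. Lemma 4.1 gives
$$
|\bar z_i-z^*|=O(\varepsilon_i^{1+\nu}). \tag{4.8}
$$

*(b) The objective values.* Divide (4.6) by $\varepsilon_i$, and note that $\varepsilon_{i-1}\le2\varepsilon_i$. By (4.8), inequality (4.7) holds with $\alpha_i=f_i$, $\beta_i=r_ib_i/(i+1)$ and $e_i=O(\varepsilon_i^\nu)$. So $f_i$ converges to some $f^*$.

Apply Lemma 4.1 again, now with $G(x,z)=f(x)$ and with the additional function $c_0(x,z)=z-z^*$. Use the multipliers
$$
u_0=1/\varepsilon_i,\qquad u_j=\bar u_j^i/\varepsilon_i\quad(j\in J).
$$
By (3.1), the gradient residual at $\bar w^i$ is at most $1/(i+1)$. The products $|u_jc_j|$, $j\in J$, are at most $2r_i$, and $|u_0c_0|=O(\varepsilon_i^\nu)$ by (4.8). These products decay geometrically, so (4.1) holds with $r=1/(i+1)$ for large $i$. Hence, for some $\nu'>0$,
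$$
|f_i-f^*|=O\big((i+1)^{-1-\nu'}\big). \tag{4.9}
$$

*(c) The length.* Divide (4.6) by $r_i$ and sum:
$$
\frac\sigma6\sum_{i=1}^M\ell_i\le\sum_{i=1}^M\frac{\bar z_{i-1}-\bar z_i}{r_i}+\sum_{i=1}^M(i+1)(f_{i-1}-f_i)+\sum_{i=1}^Mr_i(b_{i-1}-b_i).
$$
By (4.8), the terms of the first sum are $O((i+1)^{1+\nu}r_i^\nu)$, so this sum is bounded. The second sum equals
$$
2(f_0-f^*)+\sum_{i=1}^{M-1}(f_i-f^*)-(M+1)(f_M-f^*),
$$
which is bounded by (4.9). The third is at most $r_1b_0$, because $r_i$ decreases and $b_i\ge0$. Thus $\sum_i\ell_i<\infty$. □

**Remark 3.** The ratio $\varepsilon_i/r_i=i+1$ serves two purposes. It tends to infinity, which gives the AKKT property in Case II. It also grows more slowly than every power of $1/r_i$, which makes the argument work for every value of the unknown exponent $\nu$.

**Theorem 4.2.** Suppose that A3 holds.

1. If A4 holds, then $\|x^k-x^*\|=O(k^{-\omega})$ for some $\omega>0$.
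2. Suppose instead that $f$ and the $g_j$ are convex, with solution set $X^*$ and optimal value $f^*$. If $f(x)-f^*\ge c\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $c>0$, then $\{x^k\}$ converges R-linearly to a solution.

**Proof.** By Lemma 3.2, stage $l\ge1$ has at most
$$
1+C\big((f_{l-1}-f_l)/r_l^2+b_{l-1}-b_l\big)
$$
iterations. The terms in $b$ telescope when we sum over $l$.

(1) By (4.4), an iteration $k$ in stage $i$ satisfies $k=O(r_i^{\nu-1})$. By (4.5), $\|x^k-x^*\|=O(r_i^\nu)$. So we may take $\omega=\nu/(1-\nu)$.

(2) Convexity and (3.1) give
$$
f_i-f^*\le r_i\operatorname{dist}(\bar x^i,X^*)+2mr_i^2 .
$$
The growth condition then yields $f_i-f^*=O(r_i^2)$. Hence (4.4) and (4.5) hold with $\nu=\frac12$, and an iteration $k$ in stage $i$ satisfies $k=O(i+1)$. □

For analytic data and bounded iterates, A3 holds as soon as (PI) holds at the limit $x^*$. One takes $\Omega=\{x^k:k\ge k_0\}\cup\{x^*\}$. We claim no bound on $k_0$ and no rate in Case II.

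## 5. The linear independence assumption

We first determine what (LI) implies. For convex constraints with $X$ nonempty and compact, $\psi$ automatically has bounded level sets. Part (3) below is akin to classical characterizations of products of simplices, such as Coxeter's [19].

**Theorem 5.1.** Suppose that A1 and (LI) hold and that $\psi$ has bounded level sets.

1. Let $S\subseteq J$. If some point satisfies $g_j\ge0$ for all $j\in S$, then some point of $X$ satisfies $g_j=0$ for all $j\in S$. In particular, no point violates more than $n$ constraints.
2. Let the $g_j$ be convex and nonconstant. There are a partition $J=J_0\cup\dots\cup J_p$ and linear coordinates $x=(x_0,\dots,x_p)$, $x_l\in\mathbb R^{n_l}$, such that:
   - $0\le|J_0|\le n_0$;
   - for $l\ge1$, we have $|J_l|=n_l+1\ge2$, and the functions $g_j$, $j\in J_l$, depend on $x_l$ only.

   Consequently $m\le2n$. If at some point every $n$ of the constraint gradients are linearly independent, then $m\le n+1$.
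3. If the $g_j$ are affine and nonconstant, then in suitable linear coordinates $X$ is a product of full-dimensional simplices, with one constraint for each facet. Conversely, every such system satisfies (LI).

**Proof.** (1) Let $\bar x$ minimize $\psi$ on the closed set $\{g_j\ge0,\ j\in S\}$, and suppose $\psi(\bar x)>0$. Then $(\bar x,\psi(\bar x))$ minimizes $z$ subject to $g_j\le z$ for $j\in J$ and $g_j\ge0$ for $j\in S$.

The Fritz John conditions give a nontrivial linear relation among the gradients with $g_j(\bar x)=\psi(\bar x)$ and those with $g_j(\bar x)=0$. These two index sets are disjoint, so (LI) is contradicted. Hence $\bar x\in X$, and (LI) at $\bar x$ gives $|S|\le n$.

(2) Call $S$ *admissible* if it satisfies the hypothesis of (1). Singletons are admissible, since a nonconstant convex function is unbounded above. Let $C_j$ be the convex hull of $\nabla g_j(\mathbb R^n)$. Each $a_j\in C_j$ is the slope of an affine minorant of $g_j$.

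If $S$ is not admissible, then every choice of $a_j\in C_j$, $j\in S$, has a nontrivial nonnegative dependency. Otherwise Gordan's theorem gives $y$ with $a_j^Ty>0$ for all $j\in S$. A large multiple of $y$ would then make $S$ admissible.

If $S$ is admissible, then by (1) and (LI) some choice is linearly independent. Its Gram determinant is thus a polynomial that does not vanish identically on the convex set $\prod_jC_j$. Finitely many such polynomials are simultaneously nonzero at some point of this set, because it has interior in its affine hull.

Fix such a point $(a_1,\dots,a_m)$. Its independent index sets are exactly the admissible sets. Therefore each *circuit*, that is, each minimal dependent set, carries a dependency with strictly positive coefficients, unique up to a factor.

We claim that distinct circuits $S,S'$ are disjoint. Suppose $j_0\in S\cap S'$. Subtract multiples of their positive dependencies to get a dependency $y\neq0$ with $y_{j_0}=0$. Its positive entries lie in $S\setminus\{j_0\}$ and its negative entries in $S'\setminus\{j_0\}$.

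Among the nonzero dependencies whose nonzero entries agree in sign with $y$, choose one of minimal support. This support is a circuit. Otherwise we could add a multiple of a dependency with smaller support until a first entry vanishes. Its coefficients therefore have one sign, so it lies in $S\setminus\{j_0\}$ or in $S'\setminus\{j_0\}$. This contradicts the minimality of $S$ or $S'$.

Let $J_1,\dots,J_p$ be the circuits and $J_0$ the remaining indices. Deleting one index from each circuit leaves a linearly independent family. Complete it to a basis, and use the inner products with this basis as coordinates. For $l\geq1$ let $x_l$ collect the coordinates coming from $J_l$, and let $x_0$ collect the rest.

For $j\in J_l$, $l\geq 1$, replacing $a_j$ by any $\nabla g_j(x)$ leaves the family indexed by $J_l$ dependent. So $\nabla g_j(x)$ lies in the span of the other vectors of that circuit. Thus $g_j$ depends on $x_l$ only.

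Counting gives $m\le n+p\le2n$. If $m\ge n+2$, then $p\ge2$. In that case $|J_1|\le n$, and the gradients indexed by $J_1$ are dependent at every point.

(3) Here $a_j=\nabla g_j$. If $n_0>0$, decreasing one coordinate of $x_0$ gives a ray in $X$, which is impossible. So $X$ is a product of polytopes in $\mathbb R^{n_l}$, each given by $n_l+1$ inequalities. By (LI), $X$ has an interior point, so these polytopes are simplices.

Conversely, the constraints of a simplex are never all nonnegative at one point, and any proper subset of them has independent gradients. □

Under (LI), the formula of [1] gives at each non-KKT point a direction with $\nabla g_j(x)^Td<0$ for all $j\in I(x)$. Such a direction exists exactly when (PI) holds at $x$. One may therefore ask whether a better formula could always find it.

A *formula of depth $L\ge1$ and size $\Delta\ge2$* works on a list of at most $\Delta$ real numbers, initially the entries of a matrix $A$. Each of its $L$ rounds consists of three operations:

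- append one real number, which may depend on $A$ in any way;
- read the signs of all entries;
- replace the list by its image under a rational map, selected by the signs read so far, whose numerators and common denominator have degree at most $\Delta$.

The final list is the output. Matrix products, inverses, selection of working sets and componentwise maxima each take a bounded number of rounds, with $\Delta$ polynomial in the dimensions. The appended numbers cover norms, real powers and step sizes.

The next proof uses Mulmuley's parametric counting method [20] and the sawtooth expansion of the parabola, as in [21].

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. Let $n\ge4$. Suppose that a formula of depth $L$ and size $\Delta$ returns a solution of $Ad<0$ for every $A\in\mathbb R^{(2n+1)\times n}$ for which one exists. Then $L^3\log\Delta\ge cn$.

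**Proof.** Put $q=n-2$, $\Lambda(y)=1-|1-2y|$ and $\pi(y)=y(1-y)$. Consider the system
$$
y_0=\theta,\qquad y_l\le\Lambda(y_{l-1})\ \ (1\le l\le q),\qquad y_q\ge0,\qquad\sum_{l=1}^q4^{-l}y_l\ge\pi(\theta). \tag{5.1}
$$
It consists of $2q+4$ linear inequalities in $y$. For any solution,
$$
4\pi(y_{l-1})-y_l-\pi(y_l)=(1-y_l)^2-(1-\Lambda(y_{l-1}))^2\ge0,
$$
with equality exactly when $y_l=\Lambda(y_{l-1})$. Multiply by $4^{-l}$ and sum. Since $\pi(y_q)\ge0$, the last inequality of (5.1) forces equality for every $l$.

For $\theta_e=e2^{-q}$, $e=0,\dots,2^q$, it follows that (5.1) has the unique solution $y_l=\Lambda^l(\theta_e)$. Its last entry $y_q$ is $0$ for even $e$ and $1$ for odd $e$.

Relax every inequality by the same small positive amount. The system at each $\theta_e$ is then strictly solvable. All its solutions have $y_q<\frac12$ for even $e$ and $y_q>\frac12$ for odd $e$. Homogenizing with $d=(\eta y,\eta)$, $\eta>0$, gives a system $A(\theta)d<0$ of the stated dimensions. Its entries have degree at most two in $\theta$.

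Let $Y\subseteq\mathbb R^{1+L}$ consist of those values of $\theta$ and of the appended numbers for which the formula is defined and returns a solution with $y_q<\frac12$. The projection of $Y$ on the $\theta$-axis contains $\theta_e$ exactly for even $e$. So $Y$ has at least $2^{q-1}$ connected components.

On the other hand, the sign conditions of $M$ polynomials of degree at most $R$ in $1+L$ variables have at most $(10MR)^{1+L}$ connected components in total [22]. Along each branch of the formula, all entries are rational functions of degree $\Delta^{O(L)}$. So each round splits a branch into at most $\Delta^{O(L^2)}$ branches, and the part of $Y$ in each final branch has at most $\Delta^{O(L^2)}$ components. Hence $2^{q-1}\le\Delta^{O(L^3)}$. □

Thus no formula of bounded depth and polynomial size gives a strictly feasible direction at every point satisfying (PI). The algorithm of Section 2 avoids this obstacle by keeping all slacks positive.
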